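# Acceleration under Reparameterization: A Sharp Threshold for Well-Conditioned Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum of a likelihood does not depend on the parameterization, but the accelerated rate of iterated filtering with momentum requires concavity in the coordinates that the algorithm uses. We ask how close to such coordinates one has to be. Suppose that the log-likelihood has a $\kappa$-Lipschitz gradient and becomes 1-strongly concave after an unknown change of variables that distorts distances by a factor of at most $1+(\log\kappa)^{-p}$. Gradient ascent then reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations.

For $0<p<1/2$ we prove that $\kappa^{1-o(1)}\log(1/\epsilon)$ iterations are necessary in sufficiently high dimension. This holds for randomized, parallel algorithms that use derivatives of every order, and already for Gaussian regression with almost constant Fisher information. For $p>1/2$ we give an algorithm that uses $H\kappa^{o(1)}\log(1/\epsilon)$ exact evaluations, where $H$ is the condition number in the concave coordinates. For bounded $H$, the exponent of $\kappa$ therefore jumps from one to zero at $p=1/2$. With no bound on $H$, a second algorithm attains the exponent $1/2+3/(4p-6)$ for $p>3$. In that generality the range $1/2\le p\le3$ remains open.

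*Keywords*: iterated filtering, accelerated gradient, reparameterization, hidden convexity, oracle complexity.

## 1. Introduction

Iterated filtering maximizes the likelihood of a partially observed Markov process (POMP) model by repeatedly filtering with perturbed parameters. The original algorithm, IF1 (Ionides, Bretó, and King 2006), approximates gradient ascent. Later versions estimate second derivatives (Doucet, Jacob, and Rubenthaler 2013; Nguyen and Ionides 2017) or iterate a Bayes map, as in IF2 (Ionides, Nguyen, Atchadé, Stoev, and King 2015).

Nguyen (2023) added the momentum scheme of Ghadimi and Lan (2016), obtaining accelerated iterated filtering (AIF) and a faster rate for concave log-likelihoods. In his experiments, the advantage over IF2 appeared mainly on simple models or early in the search. He attributed this to interpolating between parameter values on a nonlinear likelihood surface, and suggested a hybrid of the two algorithms.

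This raises the question whether any algorithm can keep the acceleration when the coordinates are slightly wrong. The mildest case is a log-likelihood that is concave in coordinates that the algorithm does not know, as for a full exponential family under a nonlinear parameterization. In optimization this is called hidden convexity, and gradient methods converge globally under it (Fatkhullin, He, and Hu 2024).

The closest lower bound known to us is that of Yue, Fang, and Lin (2023). They show that deterministic first-order methods cannot accelerate on the larger class of Polyak–Łojasiewicz functions. Smooth functions of that class are nonlinear least squares (Boumal, Criscitiello, and Rebjock 2026), but the representing map need not be close to an isometry. Acceleration is also obstructed by negative curvature (Hamilton and Moitra 2021; Criscitiello and Boumal 2022) and weakened by relative gradient errors (Vasin and Gasnikov 2026). It survives under star-convexity (Hinder, Sidford, and Sohoni 2020). In our setting the geometry is flat, the gradients are exact, and the distortion tends to zero.

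We make three contributions. First, a distortion of $(\log\kappa)^{-p}$ with $p<1/2$ rules out every dimension-free polynomial improvement on gradient ascent. Second, the exponent $1/2$ is sharp for models that are well conditioned in the concave coordinates: for $p>1/2$, an algorithm that averages chords removes all but a factor $\kappa^{o(1)}$ of the cost. Third, for general strongly concave models, polynomial acceleration is possible for $p>3$, and Nesterov's exponent is approached as $p\to\infty$. Neither algorithm needs a modulus of continuity for the Jacobian of the change of variables.

Section 2 gives the assumptions and the oracle model. Section 3 states the algorithms and theorems, and Section 4 applies the lower bound to iterated filtering. Section 5 lists limitations and open cases. The proofs are in the Appendix.

## 2. Background on reparameterized log-likelihoods

Let $\ell:\mathbb R^d\to\mathbb R$ be a log-likelihood with maximum $\ell^*=\ell(\theta^*)$. Norms are Euclidean or operator norms.

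**Assumption 1.** *The gradient $\nabla\ell$ is $\kappa$-Lipschitz.*

**Assumption 2.** *We have $\ell=h\circ c$, where $h$ is $C^1$ and 1-strongly concave, and $c$ is a $C^1$ bijection of $\mathbb R^d$ such that, for some $0<\eta\le1/10$,*
$$(1+\eta)^{-1}\|x-y\|\le\|c(x)-c(y)\|\le(1+\eta)\|x-y\|\qquad\text{for all }x,y.$$

**Assumption 3.** *The gradient $\nabla h$ is $H$-Lipschitz.*

We call $\eta$ the distortion. The strong concavity constant is normalized to one, so $\kappa$ and $H$ are the condition numbers in the given and in the concave coordinates. An algorithm knows $\kappa$, $\eta$ and, where it is assumed, $H$. It does not know $h$ or $c$.

An algorithm of *width* $J$ chooses up to $J$ points in each iteration, as a measurable function of earlier answers and its own randomness. At each point it receives the value of $\ell$ and all derivatives that exist. Its output $\hat\theta$ is *$\epsilon$-optimal* if $\ell^*-\ell(\hat\theta)\le\epsilon\{\ell^*-\ell(0)\}$. Throughout, $0<\epsilon\le1/10$.

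Assumption 2 and the chain rule give
$$\|\nabla\ell(x)\|^2\ge\ell^*-\ell(x)\ge\tfrac14\|x-\theta^*\|^2. \tag{1}$$
A gradient step of size $1/\kappa$ gains at least $\|\nabla\ell\|^2/(2\kappa)$. Hence gradient ascent is $\epsilon$-optimal after $\lceil2\kappa\log(1/\epsilon)\rceil$ steps. If $c$ is an isometry, $O(\sqrt\kappa\log(1/\epsilon))$ accelerated steps suffice (Nesterov 2004).

## 3. The threshold and the proposed algorithms

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $0<p<1/2$ and $\zeta>0$, and let $\kappa\ge\kappa_0(p,\zeta)$. Let $d\ge\kappa^C\log\{2J\log(1/\epsilon)\}$. For every randomized algorithm of width $J$ that performs at most*
$$\kappa^{1-\zeta}\log(1/\epsilon)$$
*iterations, there is a $C^\infty$ function $\ell=-\frac12\|c\|^2$ on which it fails to be $\epsilon$-optimal with probability at least $1/2$. This function satisfies Assumptions 1–3 with $\eta=(\log\kappa)^{-p}$ and $H=1$.*

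On the other side of the threshold, Algorithm 1 turns the gradient into a direction that is useful over a much longer distance.

**Algorithm 1** Multiscale chord ascent

**Input:** an integer $k$. Put $q=\lceil\log_2(1/\eta)\rceil$ and $n=\lceil(\log_2\kappa)/k\rceil$.

Start from $\theta=0$. Repeatedly set $r_j=2^{k(j-n)}\eta\|\nabla\ell(\theta)\|/H$ for $0\le j\le n$, and replace $\theta$ by $\theta+r_n\mathrm{Dir}(\theta,n)$. Stop if $\nabla\ell(\theta)=0$. The procedure $\mathrm{Dir}(x,j)$ is:

1. If $j=0$, return $\nabla\ell(x)/\|\nabla\ell(x)\|$.
2. Set $w=\mathrm{Dir}(x,j-1)$.
3. Repeat $q$ times:
   - Bisect $[x,x+r_jw]$ a total of $k$ times, always keeping the half on which $\ell$ has the smaller increment. Call the result $[x',x'+r_{j-1}w]$.
   - Set $w'=\mathrm{Dir}(x',j-1)$ and replace $w$ by $(w+w')/\|w+w'\|$.
4. Return $w$.

**Theorem 2.** *Fix $p>1/2$ and $\zeta>0$, and let $\kappa\ge\kappa_0(p,\zeta)$. Suppose Assumptions 1–3 hold with distortion $(\log\kappa)^{-p}$. Put $p'=\min(p,3/4)$, and run Algorithm 1 with $\eta=(\log\kappa)^{-p'}$ and $k=\lceil(\log\kappa)^{p'-1/2}\rceil$. In every dimension, it is $\epsilon$-optimal after at most $H\kappa^\zeta\log(1/\epsilon)$ exact evaluations of $\ell$ and $\nabla\ell$.*

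Theorems 1 and 2, together with the rate of gradient ascent, give the threshold.

**Corollary 1.** *Fix $H\ge1$ and $\epsilon$. Let $T(\kappa,p)$ be the least number of iterations with which, in every dimension, some algorithm of width one is $\epsilon$-optimal with probability at least $2/3$ for all $\ell$ satisfying Assumptions 1–3 with $\eta=(\log\kappa)^{-p}$. Then*
$$\lim_{\kappa\to\infty}\frac{\log T(\kappa,p)}{\log\kappa}=\begin{cases}1,&0<p<1/2,\\0,&p>1/2.\end{cases}$$

The location of the threshold has a simple explanation. The gradient describes $\ell$ at a distance $\kappa$ times smaller than the distance to $\theta^*$, and about $\log\kappa$ dyadic scales lie in between. At each scale, $c$ can turn the direction of ascent through an angle of order $\eta$. Algorithm 1 makes the resulting loss of slope quadratic in the angle. The quantity that matters is therefore $\eta^2\log\kappa$, up to lower-order factors.

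Without Assumption 3 we use momentum, but only across a short range of scales at a time. Algorithm 2 nests accelerated inexact proximal steps of the kind introduced by Monteiro and Svaiter (2013); see also Lin, Mairal, and Harchaoui (2015).

**Algorithm 2** Nested accelerated proximal method

**Input:** $f=-\ell$ and $\alpha=C_0\eta\log(\kappa/\eta)$, with $C_0$ from Lemma 2. Put
$$A=\frac1{256\alpha^2\log\kappa},\quad n=\Big\lceil\frac{\log(120\kappa)}{\log A}\Big\rceil,\quad \lambda_j=12A^{j-n},\quad\sigma_j=\frac{n+j}{4n},\quad q=\frac1{\sqrt{4n(A-1)}}.$$
Start from $\theta=0$ and repeatedly replace $\theta$ by $\mathrm{Prox}(\theta,n)$. The procedure $\mathrm{Prox}(y,j)$ is:

1. If $j=0$, return $y-\lambda_0\nabla f(y)$. Otherwise set $x=z=y$.
2. Set $\bar y=(x+qz)/(1+q)$, and replace $x$ by $\mathrm{Prox}\big(y/A+(1-1/A)\bar y,\,j-1\big)$.
3. Set $v=\nabla f(x)+(x-y)/\lambda_j$. If $\|v\|\le\sigma_j\|\nabla f(x)\|$, return $x$.
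4. Replace $z$ by $(1-q)z+qx-2q\lambda_jv$ and go to step 2.

**Theorem 3.** *Fix $p>3$ and $\zeta>0$, and let $\kappa\ge\kappa_0(p,\zeta)$. Suppose Assumptions 1 and 2 hold with $\eta=(\log\kappa)^{-p}$. In every dimension, Algorithm 2 is $\epsilon$-optimal after at most*
$$\kappa^{\frac12+\frac3{4p-6}+\zeta}\log(1/\epsilon)$$
*exact gradient evaluations.*

## 4. A Gaussian regression example

Let $c$ be a map from Theorem 1. Consider the POMP model with one latent state $X_1=\theta$, measurement model $Y_1\mid X_1\sim\mathcal N(c(X_1),I_d)$, and observation $y_1^*=0$. Up to a constant, its log-likelihood is $-\frac12\|c(\theta)\|^2$.

This model is identifiable, and its log-likelihood has a single stationary point. At every $\theta$, the eigenvalues of the Fisher information $Dc^\top Dc$ lie in $[(1+\eta)^{-2},(1+\eta)^2]$.

IF1, IF2, second-order iterated smoothing and AIF learn about this model only through the measurement density of $y_1^*$ at their particles. With $J$ particles they are algorithms of width $J$, and so is any hybrid that uses the same information. By Theorem 1, each needs $\kappa^{1-o(1)}\log(1/\epsilon)$ filtering iterations on some such model. The required dimension grows only logarithmically with $J$. Thus neither momentum nor a Bayes map, even with exact Hessians, yields a dimension-free accelerated guarantee on this class.

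## 5. Conclusion

For models that are well conditioned in their concave coordinates, the critical distortion is $(\log\kappa)^{-1/2+o(1)}$. Above it, gradient ascent is optimal up to a factor $\kappa^{o(1)}$. Below it, almost all of the dependence on $\kappa$ can be removed.

The case $p=1/2$ is not decided. Without Assumption 3, we do not know whether polynomial acceleration is possible for $1/2\le p\le3$. The results are worst-case and asymptotic, and the proofs require extremely large $\kappa$. The two algorithms use exact evaluations, and we have not analyzed their sensitivity to Monte Carlo error.

## A. Proofs

The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only. For a function $\varphi$ and a unit vector $w$, define the slope
$$S_\varphi(x,w,r)=\{\varphi(x+rw)-\varphi(x)\}/r.$$
The first lemma is a form of the fact that a near-isometry is nearly affine at each scale (John 1961; Benyamini and Lindenstrauss 2000, Chapter 14).

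**Lemma 1.** *Let $\varphi=h\circ c$, where $c$ is as in Assumption 2 and $h$ is any function with $H$-Lipschitz gradient, $H\ge0$. If $\rho\ge\max(r,r',\|x-x'\|)$, then*
$$|S_\varphi(x,w,r)-S_\varphi(x',w,r')|\le C\{\eta\|\nabla\varphi(x)\|+H\rho\}\log\frac{2\rho}{\min(r,r')}.$$

*Proof.* Let $x_1,\dots,x_4$ lie within distance $s$ of $x_1$, and suppose $\sum a_i=0$ and $\sum a_ix_i=0$. Put $v=\sum a_ic(x_i)$. If $v\ne0$, choose $z$ with $c(z)=c(x_1)+sv/\|v\|$. Polarization gives
$$\langle c(x_i)-c(x_1),c(z)-c(x_1)\rangle=\langle x_i-x_1,z-x_1\rangle+O(\eta s^2).$$
Multiplying by $a_i$ and summing gives $\|v\|\le C\eta s\sum|a_i|$. Taylor's formula for $h$ then yields
$$\Big|\sum a_i\varphi(x_i)\Big|\le C\{\eta s\|\nabla h(c(x_1))\|+Hs^2\}\sum|a_i|.$$

For $x_1\in\{x,x'\}$ we have $\|\nabla h(c(x_1))\|\le2\|\nabla\varphi(x)\|+2H\rho$. So the slope changes by at most $C\{\eta\|\nabla\varphi(x)\|+H\rho\}$ when a length up to $\rho$ changes by a factor of at most two. The same bound holds when the base point moves from $x$ to $x'$ at length $\rho$. Increase $r$ to $\rho$, move the base point, and decrease $\rho$ to $r'$. □

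**Lemma 2.** *Under Assumptions 1 and 2, there is an absolute $C_0$ such that $f=-\ell$ and $\alpha=C_0\eta\log(\kappa/\eta)$ satisfy, for all $x,z$,*
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-\alpha\|\nabla f(x)\|\|z-x\|.$$

*Proof.* Put $g=\nabla f(x)$. If $g=0$, then $x$ minimizes $f$. Otherwise write $z=x+rw$ with $\|w\|=1$, and put $r_0=\eta\|g\|/\kappa$. For $r\le r_0$ the claim follows from Assumption 1.

Let $\varphi(y)=f(x)-\langle\nabla h(c(x)),c(y)-c(x)\rangle$. Strong concavity gives $f(y)\ge\varphi(y)+\frac12\|c(y)-c(x)\|^2$. For $r\ge10\|g\|$ this implies $f(z)\ge f(x)+\|g\|r$, which suffices.

In the remaining case, $\varphi\le f$ and Assumption 1 give
$$S_\varphi(x-r_0w,w,r_0)\ge\{f(x)-f(x-r_0w)\}/r_0\ge\langle g,w\rangle-\eta\|g\|.$$
Lemma 1 with $H=0$ gives $S_\varphi(x,w,r)\ge\langle g,w\rangle-\alpha\|g\|$. Finally, $f(z)\ge\varphi(z)$. □

### A.1. Proof of Theorem 1

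We attach a *time* to each coordinate, and build a function whose late coordinates are invisible until earlier ones have been found. Such chains, and their random rotation, come from earlier lower bounds (Nemirovski 1994; Woodworth and Srebro 2016; Carmon, Duchi, Hinder, and Sidford 2020). The task here is to realize a chain by a near-isometry. We do this by small bendings at separated scales, an idea going back to Nash (1954). The bendings gradually move the gradient from a late coordinate to early ones.

Let $n$ be large, and put
$$m=\lceil(\log n)^{2/3}\rceil,\quad b=2^m,\quad B=b^m,\quad\delta=\frac b{\sqrt n},\quad\gamma=\frac{\delta^2}{20},\quad W=\Big\lceil\frac{\log(2n^4)}\gamma\Big\rceil+9.$$
Then $\log n\le b=n^{o(1)}$, $n=B^{o(1)}$, $\gamma\ge1/n$ and $W=o(n)$. We write $X\lesssim Y$ for $X\le b^CY$.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\chi(\infty)=0$. The *mass* of a vector on a set of coordinates is the sum of their squares.

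**Lemma 3.** *There is a smooth function $\varphi$ of at most $2B$ coordinates, each with a time in $\{1,\dots,B\}$, such that:*

*(a) $|\varphi|\lesssim B$, and $\|D^i\varphi\|\lesssim1$ for $i=1,2,3$. If $\partial\varphi/\partial y_q\ne0$, then $|y_q|\lesssim B$.*

*(b) If $0\le k<B$ is an integer and all coordinates of time greater than $k$ lie in $[-1,1]$, then $|\partial\varphi/\partial y_q|\ge1$ for some coordinate $q$ of time at most $k+1$.*

*Proof.* We construct $\varphi_i$ with times up to $b^i$ and take $\varphi=\varphi_m$. Let $\varphi_0=0$, with no coordinates. The coordinates of $\varphi_i$ are $b$ copies $y^1,\dots,y^b$ of those of $\varphi_{i-1}$, and scalars $z_1,\dots,z_b$. Times in $y^s$ are shifted by $(s-1)b^{i-1}$, and $z_s$ has time $sb^{i-1}$. With $r=1+2\|\chi'\|_\infty\|\varphi_{i-1}\|_\infty$, put
$$\varphi_i=\sum_{s=1}^b\Big\{2z_s\chi\Big(\frac{z_s}{2r}\Big)+\pi_s\varphi_{i-1}(y^s)\Big\},\qquad\pi_s=\Big\{1-\chi\Big(\frac{z_{s-1}}r\Big)\Big\}\prod_{s'\ge s}\chi\Big(\frac{z_{s'}}r\Big),$$
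where $z_0=\infty$. The $\pi_s$ are nonnegative, and their sum telescopes to at most one.

It follows that $\|\varphi_i\|_\infty\le(Cb)^i\lesssim B$. The derivative in $z_s$ vanishes for $|z_s|\ge4r$. For $1\le l\le3$, Leibniz's rule gives
$$\|D^l\varphi_i\|_\infty\le\|D^l\varphi_{i-1}\|_\infty+b^C\Big(1+\sum_{1\le l'<l}\|D^{l'}\varphi_{i-1}\|_\infty\Big).$$
Hence $\|D^l\varphi_m\|_\infty\le(mb^C)^l\lesssim1$, which proves (a).

The sum $\sum\pi_s\varphi_{i-1}(y^s)$ is affine in each $\chi(z_s/r)\in[0,1]$ and bounded by $\|\varphi_{i-1}\|_\infty$. Its derivative in $z_s$ therefore has size at most one, and $\partial\varphi_i/\partial z_s\ge1$ whenever $|z_s|\le2r$. For $i=1$, property (b) holds with the coordinate $z_{k+1}$. For $i>1$, choose $s$ with $(s-1)b^{i-1}\le k<sb^{i-1}$. If $|z_{s-1}|\le2r$, use $z_{s-1}$. Otherwise $\pi_s=1$, and the induction hypothesis applies to $y^s$. □

**Scales and coordinates.** Put
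$$\rho_n=1,\quad r_j=n^{12}\rho_j,\quad\rho_{j-1}=n^{12}Br_j,\quad a=nB\rho_0,\quad R=na.$$
A *window of level* $l\in\{1,\dots,2n\}$ is an interval $I=(s,s+B^l]\subset(0,B^{2n}]$ with $s$ a multiple of $B^l$. Let $t_l(k)$ be the smallest multiple of $B^l$ that exceeds $k$.

For each $j\in\{1,\dots,n\}$ and each window $I$, take a new copy $y_{j,I}$ of the coordinates of Lemma 3, with time $t$ replaced by $s+tB^{l-1}$. Let $Y_j$ be the span of the copies with index $j$. Add one coordinate $x_e$ of time $B^n$, with unit vector $e$. This gives $d_0=B^{O(n)}$ coordinates. The other $d-d_0$ coordinates have no time, and the diagonal matrices below vanish on them.

Let $\|x\|_t$ be the norm of the coordinates of time at least $t$, with $\|x\|_t=\infty$ for $t\le0$. Let $X_\rho(x)$ be the diagonal matrix whose entries at time $t$ are $\chi(\|x\|_t/\rho)$. Its derivatives, like $X_\rho$ itself, are supported on coordinates where $x$ has total norm at most $2\rho$. Thus, for $i=0,1,2$,
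$$\|D^iX_\rho\|\le C\rho^{-i},\qquad\|D^i(X_\rho x)\|\le C\rho^{1-i}. \tag{2}$$

**The bendings.** All of the following objects are smooth functions of $x$. Start with $Q_0=I_d$ and $u_0=e$. For $j\ge1$ and a window $I=(s,s']$ of level $l$, define
$$N_j=n^{-3}+\|X_{\rho_{j-1}/2}u_{j-1}\|^2,\qquad v_j=N_j^{-1/2}X_{\rho_{j-1}/2}u_{j-1},\qquad\nu_j=X_{\rho_j}v_j,$$
$$\lambda_j=n-j+\gamma^{-1}\log(2/N_j^2),$$
$$\beta_{j,I}=\chi\Big(\frac{\|x\|}{3R}\Big)\,\chi(l-\lambda_j-9)\,\chi\Big(\frac{8\|x\|_{s'}}{\rho_{j-1}}\Big)\Big\{1-\chi\Big(\frac{2\|x\|_s}{\rho_{j-1}}\Big)\Big\},$$
$$\psi_j=\delta r_j\sum_I\beta_{j,I}\,\varphi(y_{j,I}/r_j),\qquad w_j=\delta\sum_I\beta_{j,I}\,(\nabla\varphi)(y_{j,I}/r_j)\in Y_j,$$
$$A_j=w_j\nu_j^\top-\nu_jw_j^\top,\qquad Q_j=Q_{j-1}\exp(-A_j),\qquad u_j=Q_j^\top e=\exp(A_j)u_{j-1}.$$
The formulas for $N_j$ and $\lambda_j$ are also used with $j=n+1$.

For given $j$, a point lies in the support of $\beta_{j,I}$ for at most one window per level and at most five levels. So $\|w_j\|\lesssim\delta$. The $Q_j$ are orthogonal, and $\|\nu_j\|\le\|v_j\|\le1=\|u_j\|$.

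At stage $j$, call $x_e$ and the coordinates of $Y_1,\dots,Y_{j-1}$ *old*. The vectors $u_{j-1},v_j,\nu_j$ are supported on old coordinates. They are therefore orthogonal to $w_j$, and similarly $Q_{j-1}w_j=w_j$.

Let $k_j=\max\{t\ge0:\|x\|_t>\rho_j\}$, which is nondecreasing in $j$. Let $\mu_j^2$ be the mass of $v_j$ at times up to $k_j$.

**Lemma 4.** *(a) For every $x$, $\sum_{j=1}^n\mu_j^2\lesssim1$.*

*(b) If $\|x\|\le3R$ and $\|x\|_t\le1/2$, then $u_n(x)$ has mass at most $n^{-2}$ at times $t+B^W$ and later.*

*Proof.* Let $a_j$ be the mass of $u_{j-1}$ at times after $k_j$. Both cutoff matrices of stage $j$ equal one there, so
$$a_j=N_j(1-\mu_j^2)-n^{-3}. \tag{3}$$
Put $\omega=\langle X_{\rho_j}u_{j-1},u_{j-1}\rangle/N_j\in[a_j/N_j,1]$ and $\phi=\|w_j\|\|\nu_j\|=o(1)$. The matrix $\exp(A_j)$ is a plane rotation through the angle $\phi$, which gives
$$u_j=(I_d-\vartheta X_{\rho_j})u_{j-1}+\frac{\sin\phi}\phi\,\omega\sqrt{N_j}\,w_j,\qquad\vartheta=\frac{1-\cos\phi}{\phi^2}\,\omega\|w_j\|^2=o(1). \tag{4}$$

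The old coordinates of time at most $k_j$ therefore carry mass at least $1-a_j-2\vartheta N_j\mu_j^2$ in $u_j$. By (3), the mass $P_j$ of $u_j$ on all other coordinates satisfies
$$P_j+n^{-3}\le N_j(1-\tfrac56\mu_j^2). \tag{5}$$
The matrix $X_{\rho_j/2}$ vanishes at times up to $k_j$, so $N_{j+1}\le P_j+n^{-3}$. Thus $N_j$ is nonincreasing, and (a) follows from $n^{-3}\le N_j\le2$.

For (b) we may assume $t\le B^{2n}$, and we have $k_n<t$. The mass of $u_n$ at times $t$ and later is at most $N_{n+1}$. So we may also assume $N_j\ge n^{-2}$ for all $j\le n+1$.

Put $l_j=\lceil\lambda_j\rceil+9$. Then $8\le l_j<2n$ and $l_{j+1}\ge l_j-1$. Let $M_j(l)$ be the mass of $u_j$ at times after $t_l(k_j)$. We claim that, for $0\le j\le n$,
$$N_{j+1}M_j(l)\le2\exp\{-\gamma(l+j-n)\}\qquad\text{for all }l\ge l_{j+1}. \tag{6}$$
For $j=0$, the left side is at most two, and it vanishes when $l\ge n$.

For $j\ge1$, the induction hypothesis reads
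$$M_{j-1}(l)\le N_j\exp\{-\gamma(l-\lambda_j-1)\}\qquad(l\ge l_j), \tag{7}$$
and it suffices to prove
$$N_{j+1}M_j(l)\le N_j^2\exp\{-\gamma(l-\lambda_j)\}\qquad(l\ge l_j-1). \tag{8}$$
If $\beta_{j,I}\ne0$, then $I$ has level at most $l_j+1$ and left endpoint at most $k_j$. So $w_j$ vanishes at times after $t_{l_j+1}(k_j)$, and (4) gives
$$M_j(l)\le(1-\vartheta)^2M_{j-1}(l)\qquad(l>l_j). \tag{9}$$

*Case 1: $\mu_j^2\ge6\gamma$.* By (5), both $N_{j+1}$ and $M_j(l)$ are at most $N_j\exp(-5\gamma)$. This proves (8) for $l\le l_j$, because $l_j-\lambda_j<10$. For $l>l_j$, combine the bound on $N_{j+1}$ with (7) and (9).

*Case 2: $\mu_j^2<6\gamma$.* Since $n^{-3}\le\gamma N_j$, equations (3) and (7) give
$$a_j\ge N_j(1-7\gamma)>N_j\exp(-8\gamma)\ge M_{j-1}(l_j).$$
Hence $k_j<t_{l_j}(k_{j-1})$. There is thus a window $I=(s,s']$ of level $l_j$ with $s\le k_{j-1}\le k_j<s'$, and this window has $\beta_{j,I}=1$.

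Coordinates of $x$ later than $k_j$ have size at most $\rho_j\le r_j$. By Lemma 3(b), $w_j$ has an entry of size at least $\delta$ at a time no later than $t_{l_j-1}(k_j)$. By (4), that entry of $u_j$ has mass at least $N_j\delta^2/2=10\gamma N_j$. It is counted in $P_j$ but not in $M_j(l)$ for $l\ge l_j-1$. So $M_j(l)\le N_j(1-10\gamma)$, which proves (8) for $l\le l_j$. Also $\vartheta\ge\delta^2/4\ge\gamma$, so (7) and (9) prove (8) for $l>l_j$.

This establishes (6). Since $l_{n+1}\le W$, we get $N_{n+1}M_n(W)\le n^{-4}$, and hence $M_n(W)\le n^{-2}$. As $t_W(k_n)<t+B^W$, part (b) follows. □

The next lemma shows that $Q_n$ is close to the Jacobian of a map. Define
$$\Phi(x)=x+\sum_{j=1}^n\Phi_j(x),\qquad\Phi_j=\psi_jQ_{j-1}v_j-\langle\nu_j,x\rangle\big(w_j+\tfrac12\|w_j\|^2Q_{j-1}v_j\big).$$

**Lemma 5.** *For every $x$,*
$$\|D\Phi-Q_n\|\lesssim n^{-1/2},\quad\|D^2\Phi\|\lesssim1,\quad\|\Phi(x)-x\|\le a/n,\quad\|Q_nx-x\|\le a/n.$$
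*Moreover, $\Phi(x)=x$ if $|x_e|\ge\rho_0$ or $\|x\|\ge6R$.*

*Proof.* We first show by induction that $\|D^iQ_j\|\le\rho_j^{-i}$ for $i=1,2$. Assume this for $j-1$. Since $N_j\ge n^{-3}$ and $\gamma^{-1}\le n$, the chain rule bounds the $i$th derivatives of $v_j$ and $\beta_{j,I}$ by $n^9\rho_{j-1}^{-i}$. With Lemma 3 and (2), this gives, for $i=0,1,2$,
$$|\psi_j|\lesssim Br_j,\quad\|\nabla\psi_j-w_j\|\lesssim n^{-3},\quad\|D^2\psi_j\|\lesssim r_j^{-1},\quad\|D^iw_j\|\lesssim\delta r_j^{-i},\quad\|D^i\nu_j\|\le C\rho_j^{-i}.$$
Thus $\|D^iA_j\|\lesssim\delta\rho_j^{-i}$, which closes the induction because $b^C\delta\to0$.

The $i$th derivative of $\langle\nu_j,x\rangle=\langle v_j,X_{\rho_j}x\rangle$ is at most $C\rho_j^{1-i}$. So $\|D^2\Phi_j\|\lesssim1/\rho_j$ and $\|D^2\Phi\|\lesssim1$.

The gradient of $\langle\nu_j,x\rangle$ is $\nu_j+\xi_j+O(n^{-3})$, where $\langle\xi_j,z\rangle=\langle v_j,DX_{\rho_j}[z]\,x\rangle$. The matrix $DX_{\rho_j}[z]$ vanishes at times after $k_j$, so $\|\xi_j\|\le C\mu_j$. Also $\|v_j-\nu_j\|\le\mu_j$. By the separation of scales, the terms of $D\Phi_j$ that differentiate $Q_{j-1}$, $v_j$ or $w_j$ are $O(n^{-2})$.

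Write $Q=Q_{j-1}$ and drop the other subscripts. We obtain
$$D\Phi_j=Qvw^\top-(w+\tfrac12\|w\|^2Qv)(\nu+\xi)^\top+O(n^{-2}).$$
Expanding the exponential gives
$$Q_j-Q_{j-1}=Q\nu w^\top-w\nu^\top-\tfrac12\|w\|^2Q\nu\nu^\top-\tfrac12\|\nu\|^2ww^\top+O(\|w\|^3).$$
The difference of these two expressions is
$$Q(v-\nu)w^\top-w\xi^\top+\tfrac12\|\nu\|^2ww^\top+O(\|w\|^2\mu_j+\|w\|^3+n^{-2}).$$

Now sum over $j$. The $w_j$ are mutually orthogonal. So the sums of the first two terms have Frobenius norm $\lesssim\delta(\sum\mu_j^2)^{1/2}\lesssim\delta$, and the sum of the third has operator norm $\lesssim\delta^2$. By Cauchy–Schwarz and Lemma 4(a), the remainders sum to $\lesssim\delta^2\sqrt n+n\delta^3+n^{-1}$. All of these bounds are $\lesssim n^{-1/2}$.

Next, $\|\Phi_j\|\lesssim Br_j$. The last statement of Lemma 3(a) gives $\|(Q_j-Q_{j-1})x\|\le\|A_jx\|\lesssim B^2r_j$. Both sums over $j$ are therefore at most $B\rho_0=a/n$.

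Finally, if $|x_e|\ge\rho_0$, then inductively $u_j=e$ and $v_j=0$. If $\|x\|\ge6R$, then every $\beta_{j,I}$ vanishes. In both cases $\Phi(x)=x$. □

We now remove the small remaining dependence on late coordinates. Put $\tau=1/(2n\sqrt{d_0})$.

**Lemma 6.** *There is a smooth $c:\mathbb R^d\to\mathbb R^d$ such that, with $F=\frac12\|c\|^2$:*

*(a) $\|Dc-Q_n\|\lesssim n^{-1/2}$ and $\|D^2F\|\le n^2a$ everywhere.*

*(b) $c(x)=x$ if $\|x\|\ge6R$, and $c(x)=x-ae$ if $\|x-ae\|\le a/2$.*

*(c) For each integer $k\ge0$ there is a smooth function $F_k$ that depends only on $\|x\|$ and the coordinates of time at most $k+B^W$. It equals $F$ on the open set where all coordinates of time greater than $k$ lie in $(-\tau,\tau)$.*

*Proof.* Let $q_t(x)$ be the sum of $x_i^2\{1-\chi(x_i/\tau)\}$ over the coordinates of time at least $t$, with $q_t=\infty$ for $t\le0$. For $t\ge1$,
$$q_t\ge\|x\|_t^2-n^{-2},\qquad\|\nabla q_t\|\le C\|x\|_t,\qquad\|D^2q_t\|\le C.$$
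Let $Z(x)$ be diagonal with entries $\chi(n^2q_{t-B^W})$ at time $t$. Put $g=\langle e,\Phi\rangle$ and $\tilde g(x)=g(x-Zx)$.

Fix $x$ with $\|x\|\le3R$, and let $t$ be the least integer with $\|x\|_t\le2/n$. The vector $Zx$ and its derivatives take values in the coordinates of time at least $t+B^W$, and $\|D^i(Zx)\|\le Cn^{i-1}$ for $i=0,1,2$.

The coordinates of $y=x-Zx$ are no larger in size than those of $x$, so Lemma 4(b) applies at $y$. Lemma 5 gives $\|\nabla g-u_n\|\lesssim n^{-1/2}$. Therefore $\|D(Zx)^\top\nabla g(y)\|\lesssim n^{-1/2}$. Also $\|\nabla g(y)-\nabla g(x)\|\lesssim1/n$. Thus, for $\|x\|\le3R$,
$$|\tilde g-g|\le C/n,\qquad\|\nabla\tilde g-\nabla g\|\lesssim n^{-1/2},\qquad\|D^2\tilde g\|\lesssim n. \tag{10}$$

Put $\bar a(x)=a\chi(\|x\|/R)$ and
$$F=\tfrac12\|x\|^2-\bar a\tilde g+\tfrac12\bar a^2.$$
Then $\|D^2F\|\lesssim na$, which gives the Hessian bound in (a).

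On the set in (c), $q_t=0$ for $t>k$, and every $q_t$ depends only on coordinates of time at most $k$. So $x-Zx$ vanishes at times after $k+B^W$. Within radius $3R$, the function $g$ does not depend on coordinates without a time. Hence (c) holds, with $F_k$ obtained by projecting the argument of $\tilde g$ onto the coordinates of time at most $k+B^W$.

It remains to write $F$ as $\frac12\|c\|^2$. Put $c_0=\Phi-\bar ae$, so that $\|Dc_0-Q_n\|\lesssim n^{-1/2}$, and let
$$E=F-\tfrac12\|c_0\|^2=\tfrac12(\|x\|^2-\|\Phi\|^2)+\bar a(g-\tilde g).$$
If $|x_e|\ge\rho_0$, then $\Phi(x)=x$ and $g=\tilde g=x_e$, so $E=0$. Also $E=0$ for $\|x\|\ge6R$.

Where $|x_e|<2\rho_0$, put $s=\|x\|+a$. There $s/3\le\|c_0\|\le2s$. Lemma 5 gives $\|x-D\Phi^\top\Phi\|\lesssim n^{-1/2}s$. With (10), we get $|E|\le Cs^2/n$ and $\|\nabla E\|\lesssim n^{-1/2}s$. Define
$$c=c_0\,(1+2E/\|c_0\|^2)^{1/2}$$
on this set, and $c=c_0$ elsewhere. The map $c$ is smooth, $F=\frac12\|c\|^2$, and $\|Dc-Dc_0\|\lesssim n^{-1/2}$. This proves (a) and (b). □

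*Proof of Theorem 1.* Put $\kappa_n=n^2a=B^{(1+o(1))n}$, and take the largest $n$ with $\kappa_n\le\kappa$. Since $\log\kappa_{n+1}/\log\kappa_n\to1$, we have
$$\log\kappa=n^{1+o(1)},\qquad M:=B^{n-W}=\kappa^{1-o(1)}.$$
Let $\sigma=1/(24n)$ and $K=1+\lfloor\log(1/(10\epsilon))/(2\log(24n))\rfloor$. For large $\kappa$, $KM>\kappa^{1-\zeta}\log(1/\epsilon)+1$.

*The random instance.* Let $U_1,\dots,U_K$ be independent, uniformly distributed orthonormal $d_0$-frames in $\mathbb R^d$. Let $c_i$ be the map of Lemma 6 with the columns of $U_i$ as its timed coordinate axes, and let $e_i$ be the column corresponding to $e$. Put $c^{(K+1)}(x)=x$ and
$$c^{(i)}(x)=\begin{cases}\sigma c^{(i+1)}\big((x-ae_i)/\sigma\big),&\|x-ae_i\|\le a/2,\\c_i(x),&\text{otherwise.}\end{cases}$$
By Lemma 6(b), the two formulas agree for $a/4\le\|x-ae_i\|\le a/2$. Set $\ell=-\frac12\|c^{(1)}\|^2$.

The rescaling preserves the Jacobian and Hessian bounds. So Assumption 1 holds, and the singular values of $Dc^{(1)}$ are within $(\log\kappa)^{-1/2+o(1)}$ of one. The map $c^{(1)}$ is a local diffeomorphism that equals the identity outside a ball. It is therefore proper, and hence a diffeomorphism of $\mathbb R^d$. The Jacobian bounds for it and its inverse give Assumption 2 with $\eta=(\log\kappa)^{-p}$. Assumption 3 holds with $H=1$.

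Put $z_0=0$ and $z_i=z_{i-1}+\sigma^{i-1}ae_i$. The balls $\mathcal B_i$ with center $z_i$ and radius $\sigma^{i-1}a/2$ are nested. The maximizer is $z_K$, and $\|z_K\|\le1.1a$. At every $x\notin\mathcal B_K$,
$$\frac{\ell^*-\ell(x)}{\ell^*-\ell(0)}\ge\frac{\sigma^{2(K-1)}}5\ge2\epsilon.$$
Count the output as one more query. It suffices to show that, with probability at least $1/2$, no query in $KM$ iterations lies in $\mathcal B_K$.

*Revealing the frames.* Label the iterations $(i,q)$ in lexicographic order, with $1\le i\le K$ and $0\le q<M$. Before iteration $(i,q)$, reveal $U_1,\dots,U_{i-1}$ and the columns of $U_i$ of time at most $qB^W$. The column $e_i$ is not yet revealed.

For a query $x$ in that iteration, put $x'=(x-z_{i-1})/\sigma^{i-1}$. Call $x$ *good* if $\|x'\|>6R$, or if every unrevealed column of $U_i$ has inner product with $x'$ in $(-\tau,\tau)$. A good query lies outside $\mathcal B_i$.

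Run the algorithm with a modified oracle. If $\|x'\|>6R$, it answers as though $c^{(i)}$ were the identity. Otherwise it answers using the function $-\sigma^{2(i-1)}F_{qB^W}(x')$ in the frame $U_i$. By Lemma 6, its answer to a good query is correct.

The modified answers use only columns that are revealed before the next iteration. So each query of the modified run is a function of the revealed columns and the algorithm's randomness. Given these, each unrevealed column of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. For a uniform unit vector $U$ in dimension $D$, the spherical cap bound is
$$\mathbb P(|\langle U,x'\rangle|\ge\tau)\le2\exp\{-D\tau^2/(2\|x'\|^2)\}.$$
The probability that some query of the modified run is not good is therefore at most
$$2JKMd_0\exp\{-(d-d_0)\tau^2/(72R^2)\}.$$

The numbers $M,d_0,R,1/\tau$ are all $\kappa^{O(1)}$, so this is at most $1/2$ under the assumption on $d$. When all queries are good, the true and modified runs coincide. Averaging over the frames gives a fixed instance on which the algorithm fails with probability at least $1/2$. □

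### A.2. Proof of Theorem 2

*Proof.* Assumption 2 remains true when $\eta$ is increased. For the stated parameters, as $\kappa\to\infty$,
$$k/q\to\infty,\qquad n\eta^2k^2=O\big((\log\kappa)^{1/2-p'}\big)\to0.$$

Fix an outer step and put $G=\|\nabla\ell(\theta)\|$. All points considered below lie within $3r_n=3\eta G/H$ of $\theta$. In that ball, Assumptions 2 and 3 give $\|\nabla\ell\|=(1+O(\eta))G$. We work with $\varphi=\ell/G$, which is 2-Lipschitz there. For $\rho\le2r_n$, the error in Lemma 1 is at most $C\eta\log\{2\rho/\min(r,r')\}$.

We claim that, for an absolute $C_1$, every call $\mathrm{Dir}(x,j)$ returns $w$ with
$$S_\varphi(x,w,r_j)\ge s_j:=\tfrac34-C_1j\eta^2k^2. \tag{11}$$
For large $\kappa$, all $s_j$ are at least $5/8$. The case $j=0$ follows from Assumption 1, because $r_0\le\eta G/\kappa$.

For $j\ge1$, write $r=r_{j-1}$, $R=r_j=2^kr$ and $s=s_{j-1}$. Let $\sigma=S_\varphi(x,w,R)$ for the current $w$. After step 2, Lemma 1 gives $\sigma\ge s-C\eta k\ge1/2$.

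Consider a pass through step 3 that starts with $\sigma\ge1/2$. Bisection gives $S_\varphi(x',w,r)\le\sigma$, and the induction hypothesis gives $S_\varphi(x',w',r)\ge s$. These two chords start at the same point, so
$$\varphi(x'+rw')-\varphi(x'+rw)\ge r(s-\sigma). \tag{12}$$

Put $v=(w'-w)/2$ and $t=\|v\|$, and suppose first that $t>0$. The segment in (12) has length $2tr$. It is parallel to the segment from $x+Rw$ to $x+R(w+v)$, which has length $tR$. Apply Lemma 1 with $\rho=2R$, and use $t\log(1/t)\le(t+\eta)\log(1/\eta)\le k(t+\eta)$. This gives
$$\frac{\varphi(x+R(w+v))-\varphi(x)}R\ge\frac{s+\sigma}2-C\eta k(t+\eta)\ge\frac13. \tag{13}$$
In particular, $\|w+v\|=\sqrt{1-t^2}\ge1/6$, so the normalization in step 3 is well defined.

The normalization extends the chord in (13) by a length between $Rt^2/2$ and $Rt^2$. If $t\ge\eta$, Lemma 1 shows that the slope on the extension is at least $1/3-C\eta\log(1/\eta)\ge1/4$. If $t<\eta$, the extension changes $\varphi$ by at most $2R\eta^2$. In both cases it adds at least $R(t^2/8-3\eta^2)$. The new slope therefore satisfies
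$$\sigma^+\ge\frac{s+\sigma}2+\frac{t^2}8-C\eta k(t+\eta)\ge\frac{s+\sigma}2-C'\eta^2k^2, \tag{14}$$
with $C'$ absolute. If $t=0$, then (12) gives $\sigma\ge s$, and the final bound in (14) holds as well.

By (14), the slope stays at least $1/2$. After $q$ passes,
$$s-\sigma\le2^{-q}C\eta k+2C'\eta^2k^2\le C_1\eta^2k^2.$$
This proves (11).

An outer step thus gains at least $Gr_n/2=\eta G^2/(2H)$. By (1), $\lceil(2H/\eta)\log(1/\epsilon)\rceil$ steps suffice. The number $T_j$ of evaluations in a call at level $j$ satisfies $T_0=1$ and $T_j\le(q+1)T_{j-1}+q(k+2)$. Hence $T_n\le(k+3)(q+1)^n=\kappa^{o(1)}$. Since $1/\eta=\kappa^{o(1)}$ as well, the theorem follows. □

### A.3. Proof of Theorem 3

*Proof.* We have $A=(\log\kappa)^{2p-3+o(1)}$, and $n\le\log\kappa$ for large $\kappa$. Whenever $\mathrm{Prox}(y,j)$ returns $x$,
$$\|\nabla f(x)+(x-y)/\lambda_j\|\le\sigma_j\|\nabla f(x)\|. \tag{15}$$
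For $j\ge1$ this is the stopping rule. For $j=0$ it follows from $\lambda_0\le1/(10\kappa)$.

We bound the number of passes in a call with $j\ge1$. Put $\lambda=\lambda_j$ and $F(x)=f(x)+\|x-y\|^2/(2\lambda)$, and let $x^\circ$ minimize $F$. Put $s=2\lambda q^2=\lambda/\{2n(A-1)\}$. The choice of $A$ ensures $16\alpha^2\lambda\le s/8$.

Consider a pass that does not stop and changes $(x,z)$ to $(x^+,z^+)$. Then $v=\nabla F(x^+)$ satisfies $\|\nabla f(x^+)\|<\|v\|/\sigma_j\le4\|v\|$. Inequality (15) at level $j-1$ becomes
$$\Big\|v+\frac{A-1}\lambda(x^+-\bar y)\Big\|\le\frac{\sigma_{j-1}}{\sigma_j}\|v\|\le\Big(1-\frac1{2n}\Big)\|v\|.$$
Hence $\langle v,\bar y-x^+\rangle\ge s\|v\|^2$. Lemma 2 and Young's inequality give, for every $u$,
$$F(u)\ge F(x^+)+\langle v,u-x^+\rangle+\frac{\|u-x^+\|^2}{4\lambda}-\frac s8\|v\|^2. \tag{16}$$

Define $\Psi=F(x)-F(x^\circ)+\|z-x^\circ\|^2/(4\lambda)\ge0$, and put $\bar z=(1-q)z+qx^+$. Convexity of the squared norm gives
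$$\frac{\|z^+-x^\circ\|^2}{4\lambda}\le\frac{(1-q)\|z-x^\circ\|^2+q\|x^+-x^\circ\|^2}{4\lambda}-q\langle v,\bar z-x^\circ\rangle+\frac s2\|v\|^2.$$
Combine this with (16) at $u=x$ and at $u=x^\circ$, with weights $1-q$ and $q$. Since $x^+-(1-q)x-q\bar z=(1-q^2)(x^+-\bar y)$ and $q^2\le1/4$, we obtain
$$\Psi^+\le(1-q)\Psi-\Big\{(1-q^2)s-\frac s2-\frac s8\Big\}\|v\|^2\le(1-q)\Psi-\frac s8\|v\|^2. \tag{17}$$

Inequality (16) also holds with $(y,\nabla f(y))$ in place of $(x^+,v)$. Taking $u=x^\circ$ gives $\|x^\circ-y\|\le C\lambda\|\nabla f(y)\|$, and then bounds the initial $\Psi$ by $C\lambda\|\nabla f(y)\|^2$.

In a pass that does not stop, $v\ne0$ and $\|x^+-y\|\le5\lambda\|v\|$. Assumption 1 then gives $\|\nabla f(y)\|\le C\kappa\|v\|$. If this is the $i$th pass, (17) implies $s/8\le C\lambda\kappa^2(1-q)^i$. The number of passes is therefore at most
$$Cq^{-1}\log\kappa\le C\sqrt A\,(\log\kappa)^{3/2}.$$
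A call at level $n$ consequently uses at most
$$\{C\sqrt A\,(\log\kappa)^{3/2}\}^n=\kappa^{\frac12+\frac3{4p-6}+o(1)}$$
gradients.

At level $n$, inequalities (1) and (15) give $\frac12\|x-\theta^*\|\le\|\nabla f(x)\|\le\frac16\|x-y\|$. Hence $\|x-\theta^*\|\le\frac12\|y-\theta^*\|$. By (1) and Assumption 1, $O(\log(\kappa/\epsilon))$ such calls produce an $\epsilon$-optimal point. □
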